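# TOLERANCE THRESHOLDS FOR ACCELERATION IN THE INEXACT BOOSTED DIFFERENCE OF CONVEX ALGORITHM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The inexact boosted DC algorithm solves each convex subproblem to a relative tolerance $\sigma\in(0,1/2]$ and then takes a longer step in the resulting direction. We study how much such steps can gain in the worst case over admissible subproblem solutions. For every $\sigma$, we construct convex problems on which no step-size rule, however adaptive or nonmonotone, gains more than a factor $\exp(O(\sigma^{-2}\log(1/\sigma)))$. Conversely, for small $\sigma$, a randomized schedule gains a factor $\exp(\Omega(\sigma^{-2}))$ in the local Łojasiewicz estimates at strict local minimizers of $C^2$ problems. On quadratic problems with condition number $\kappa$, the Chebyshev order $\kappa^{1/2+o(1)}$ survives when $\sigma\ll(\log\kappa)^{-1/2}$, and all polynomial acceleration is lost when $\sigma\gg(\log\log\kappa/\log\kappa)^{1/2}$. At analytic strict minimizers of corank one in $\mathbb R^n$, the largest tolerance at which some problem-dependent step rule always converges locally at a nearly linear rate has exact order $\sqrt{\log n/n}$.

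**Keywords:** boosted DC algorithm; Łojasiewicz exponent; long steps; lower bounds; randomized step sizes; relative error

## 1. Introduction

We study the *difference of convex* (DC) program

$$(\mathcal P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x):=g(x)-h(x),$$

where $g,h$ are continuously differentiable and strongly convex with modulus $\rho$, the gradient $\nabla g$ is $L$-Lipschitz, and $\phi$ is bounded below.

The *DC algorithm* (DCA) moves from $x_k$ to the solution $y_k$ of $\nabla g(y_k)=\nabla h(x_k)$ (Tao & An, 1997). The *boosted* DCA continues along $d_k=y_k-x_k$ by a line search (Aragón-Artacho et al., 2018). Bui et al. (2026) proposed an inexact version, iBDCA, which accepts any $y_k$ with

$$\|\nabla g(y_k)-\nabla h(x_k)\|\le\sigma\rho\,\|y_k-x_k\|, \tag{1.1}$$

for $\sigma=1/2$. They proved that a bounded number of inner gradient steps achieves (1.1) and that the usual Łojasiewicz rates remain valid. Those rates, however, already hold without boosting. They leave open whether the *advantage* of boosting survives (1.1).

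With exact information that advantage can be large. When $g$ is a multiple of $\|\cdot\|^2$, boosted DCA is gradient descent with long steps, and well-chosen steps give the following improvements:

- from $\kappa$ to $\sqrt\kappa$ iterations on quadratics (Young, 1953);
- a rate better than $1/k$ on smooth convex functions (Altschuler & Parrilo, 2025);
- from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$ iterations on nonconvex functions with Lipschitz Hessian (He & Jiang, 2026; see also Liu et al., 2026);
- from sublinear to nearly linear convergence under fourth-order growth (Davis et al., 2024).

For general DC decompositions, Abbaszadehpeivasti et al. (2025) proved a constant-factor gain from boosting, and An (2026) exhibited limitations of a particular line search.

Much less is known under errors. Exact line search with relative errors was analyzed by de Klerk et al. (2017), and Vernimmen and Glineur (2025) studied the robustness of long-step schedules computationally. Stable orderings of Chebyshev steps bound the amplification of additive errors by a power of $\kappa$ (Lebedev & Finogenov, 1971; Agarwal et al., 2021). For general first-order methods with relative errors, see Vasin and Gasnikov (2026). We know of no earlier result that determines the tolerance at which acceleration by step sizes is lost.

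We prove three results, all in the worst case over points $y_k$ satisfying (1.1).

1. **A fixed tolerance permits only a constant gain** (Theorem 3.3). The constant is at most $\exp(O(\sigma^{-2}\log(1/\sigma)))$, even for rules that know the problem and choose any real step after seeing $d_k$. Hence none of the four improvements above survives a fixed relative error, and no line search improves the sublinear exponents of Bui et al. (2026).
2. **The exponent $\sigma^{-2}$ is correct** (Theorem 3.8). For small $\sigma$, a randomized nonmonotone schedule gains $\exp(\Omega(\sigma^{-2}))$ near strict local minimizers of $C^2$ problems with the Łojasiewicz property. On quadratics, this locates the critical tolerance at $(\log\kappa)^{-1/2}$, up to a factor $\sqrt{\log\log\kappa}$ (Corollary 3.9).
3. **In dimension $n$, the critical tolerance at analytic strict minimizers of corank one has order $\sqrt{\log n/n}$** (Theorem 3.11). Below it, a problem-dependent rule converges locally like $e^{-c\sqrt k}$. Above it, there is an example on which no rule beats $k^{-1/2}$.

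We build on two known ideas. Gradient curves of quadratics with geometrically spaced eigenvalues can be longer than their chords by a factor of order $\sqrt{\log\kappa}$ (Gupta et al., 2021). Long steps can be stabilized by recursively nested shorter ones (Lebedev & Finogenov, 1971; Gear & Kevrekidis, 2003). We turn the first idea into a norm that no line search can reduce quickly. We make the second robust by skipping levels and repeating subschedules a random number of times.

Section 2 fixes the model, Section 3 contains the results and proofs, and Section 4 concludes.

## 2. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbb B(x,r)$ for a closed ball. Throughout, $0<\sigma\le1/2$.

**Definition 2.1.** A *solver* selects a point $y_k$ satisfying (1.1), as a function of the history up to $x_k$. A *step rule* then selects a real number $\lambda_k$. A step rule may be randomized and may depend on the problem, the history and $y_k$.

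Solvers with independent internal randomness are covered by conditioning on it.

**Definition 2.2.** The function $\phi$ satisfies the *Łojasiewicz inequality* at $x^*$, with exponent $\theta$ and constant $M$, if

$$|\phi(x)-\phi(x^*)|^\theta\le M\|\nabla\phi(x)\|\quad\text{for all }x\text{ near }x^*. \tag{2.1}$$

**Lemma 2.3.** If (1.1) holds and $d_k=y_k-x_k$, then

$$\phi(y_k)\le\phi(x_k)-\tfrac\rho2\|d_k\|^2,\qquad \tfrac\rho2\|d_k\|\le\|\nabla\phi(x_k)\|\le\left(L+\tfrac\rho2\right)\|d_k\|.$$

The first inequality is Proposition 3.1 of Bui et al. (2026). The others follow from (1.1) and $\rho\|d_k\|\le\|\nabla g(y_k)-\nabla g(x_k)\|\le L\|d_k\|$.

For bounded $L/\rho$, Lemma 2.3 and (2.1) show that the unboosted method locally reaches the objective gap $\varepsilon$ within

$$O\big(LM^2\log(1/\varepsilon)\big)\ \text{ if }\theta=\tfrac12,\qquad O_\theta\big(LM^2\varepsilon^{1-2\theta}\big)\ \text{ if }\theta>\tfrac12 \tag{2.2}$$

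iterations. We measure the gain from boosting against these counts.

## 3. Boosting under a Relative Tolerance

The following scheme contains iBDCA with any line search.

**Algorithm 1: iBDCA with an arbitrary step rule**

**Step 1.** Choose $x_0$ and put $k:=0$.

**Step 2.** Obtain $y_k$ satisfying (1.1) from the solver, and put $d_k:=y_k-x_k$.

**Step 3.** Obtain $\lambda_k$ from the step rule, and put $t_k:=1+\lambda_k$.

**Step 4.** Put $x_{k+1}:=y_k+\lambda_kd_k=x_k+t_kd_k$, increase $k$ by one, and return to Step 2.

At a stationary point $d_k=0$, so no stopping test is needed.

### 3.1. A lower bound for all step rules

Put $s=\sigma/3$, $q=\lceil(48/s)^2\rceil$ and $\omega_j=2^{j-1}s/3$. Let $J$ be the first index with $\omega_J\ge1$, so that $\omega_J<2$. For $1\le j\le J$, define

$$A_j=2^{-(J-j)(q+1)}\operatorname{diag}(2^{-1},\dots,2^{-q}),\qquad A=\operatorname{diag}(A_1,\dots,A_J).$$

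Let $\mu_j$ be the smallest eigenvalue of $A_j$. Then $\|A_i\|\le4^{i-j}\mu_j$ for $i<j$. Set

$$n_\sigma=1+qJ,\qquad K=\frac{8qJ}{s\mu_1}.$$

Both $n_\sigma$ and $\log K$ are $O(\sigma^{-2}\log(1/\sigma))$.

Let $\psi:\mathbb R\to\mathbb R$ be even and convex, with $\psi(0)=0$ and with a $(1/K)$-Lipschitz derivative. For $x=(v,u)$, where $u=(u_1,\dots,u_J)$ and $u_j\in\mathbb R^q$, consider

$$\phi(x)=\psi(v)+\tfrac12\langle u,Au\rangle,\qquad g(x)=\|x\|^2,\qquad h=g-\phi. \tag{3.1}$$

This is an instance of $(\mathcal P)$ with $\rho=1$ and $L=2$.

We begin with the length of a gradient curve. For $z\in\mathbb R^q$, let

$$P(z)=\int_0^\infty\|A_je^{-tA_j}z\|\,dt.$$

This is a norm, and rescaling $t$ shows that it does not depend on $j$.

**Lemma 3.1.** We have $\frac14\|z\|_1\le P(z)\le\|z\|_1$ and $\mu_jP(z)\le\|A_jz\|$. Every subgradient $\pi\in\partial P(z)$ satisfies $\langle\pi,A_jz\rangle=\|A_jz\|$.

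*Proof.* The upper bounds follow from the triangle inequality and from $\|A_je^{-tA_j}z\|\le e^{-\mu_jt}\|A_jz\|$.

Let $\alpha_i$ be the diagonal entries of $A_j$. The intervals $[\ln2/\alpha_i,\,2\ln2/\alpha_i]$ have disjoint interiors, and the integral of $\alpha_ie^{-t\alpha_i}|z_i|$ over the $i$th interval is $|z_i|/4$. This proves the lower bound.

Finally, $P(e^{-tA_j}z)=\int_t^\infty\|A_je^{-\tau A_j}z\|\,d\tau$ for all real $t$. The function $t\mapsto P(e^{-tA_j}z)-\langle\pi,e^{-tA_j}z\rangle$ is therefore differentiable. It is nonnegative and vanishes at $0$, so its derivative there, $\langle\pi,A_jz\rangle-\|A_jz\|$, is zero. □

Define

$$N_j(u)=\frac18\sum_{i<j}\omega_i\|u_i\|_1+\omega_jP(u_j),\qquad N=\max_jN_j,\qquad W(x)=|v|+N(u).$$

Then $W$ is a norm. Since $N(u)\le2\|u\|_1\le2\sqrt{qJ}\,\|u\|$, we have

$$N(u)\le\frac{sK}{4}\|Au\|,\qquad N(u)^2\le K\langle u,Au\rangle. \tag{3.2}$$

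The next result provides an admissible direction whose entire line barely reduces $W$.

**Proposition 3.2.** For every $x$ there is a vector $e$ with $\|e\|\le s\|\nabla\phi(x)\|$ such that $d=-\frac12(\nabla\phi(x)+e)$ satisfies

$$W(x+td)\ge W(x)-K\psi'(W(x))\quad\text{for all }t\in\mathbb R.$$

*Proof.* It suffices to find $\xi\ne0$ such that

$$\langle\xi,\cdot\rangle\le W,\qquad\langle\xi,x\rangle\ge W(x)-K|\psi'(v)|,\qquad|\langle\xi,\nabla\phi(x)\rangle|\le s\|\xi\|\|\nabla\phi(x)\|. \tag{3.3}$$

Indeed, $e=-\langle\xi,\nabla\phi(x)\rangle\xi/\|\xi\|^2$ then makes $d$ orthogonal to $\xi$. Thus $W(x+td)\ge\langle\xi,x\rangle$, and $|\psi'(v)|\le\psi'(W(x))$. Below, signs take values in $\{-1,1\}$ and are applied entrywise.

*Case 1: $|\psi'(v)|\le\frac s2\|\nabla\phi(x)\|$.* Choose $j$ with $N_j(u)=N(u)$, choose $\pi\in\partial P(u_j)$, and put

$$\xi=\Big(\operatorname{sign}v,\ \tfrac{\omega_1}8\operatorname{sign}u_1,\dots,\tfrac{\omega_{j-1}}8\operatorname{sign}u_{j-1},\ \omega_j\pi,\ 0,\dots,0\Big).$$

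Then $\langle\xi,\cdot\rangle\le W$, with equality at $x$.

Let $p_i=\omega_iP(u_i)$. For $i<j$, the inequality $N_i(u)\le N_j(u)$ and Lemma 3.1 give $p_i\le p_j+\frac12\sum_{i\le l<j}p_l$. Downward induction on $i$ yields $p_i\le2^{j-i}p_j$. Hence

$$\tfrac{\omega_i}8\|A_iu_i\|_1\le\tfrac12\|A_i\|p_i\le\tfrac12\,2^{i-j}\mu_jp_j\le\tfrac12\,2^{i-j}\omega_j\|A_ju_j\|.$$

Summing over $i<j$ and using $\langle\pi,A_ju_j\rangle=\|A_ju_j\|$, we obtain

$$|\langle\xi,\nabla\phi(x)\rangle|\le\left(\tfrac s2+\tfrac32\omega_j\right)\|\nabla\phi(x)\|.$$

Now $\|\xi\|\ge1=3\omega_1/s$, and for $j\ge2$ also $\|\xi\|\ge\omega_{j-1}\sqrt q/8\ge3\omega_j/s$. This proves (3.3).

*Case 2: $|\psi'(v)|>\frac s2\|\nabla\phi(x)\|$.* By (3.2), $2N(u)\le K|\psi'(v)|$. Let $\zeta$ be a vertex of the polytope

$$\{\zeta\in[-\tfrac14,\tfrac14]^q:\langle\zeta,A_Ju_J\rangle=0\}.$$

At least $q-1$ entries of $\zeta$ equal $\pm\frac14$, so $\|\zeta\|\ge1/s$. Put $\xi=(\operatorname{sign}v,0,\dots,0,\zeta)$.

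For every $u'$ we have $|\langle\zeta,u'_J\rangle|\le P(u'_J)\le N(u')$. Therefore $\langle\xi,\cdot\rangle\le W$ and $\langle\xi,x\rangle\ge W(x)-2N(u)$. Finally, $|\langle\xi,\nabla\phi(x)\rangle|=|\psi'(v)|\le s\|\xi\|\|\nabla\phi(x)\|$. □

**Theorem 3.3.** Problem (3.1) admits a solver, depending only on the current point, with the following property. For any $x_0$, define

$$a_0=W(x_0),\qquad a_{k+1}=a_k-K\psi'(a_k).$$

Then, for every step rule and every $k$,

$$W(x_k)\ge a_k,\qquad\phi(x_k)\ge2\psi(a_k/2),\qquad\|\nabla\phi(x_k)\|\ge\psi'(a_k)/\sqrt2.$$

*Proof.* Let the solver return $y=x+d$, with $d$ from Proposition 3.2. Since $\|d\|\ge\frac{1-s}2\|\nabla\phi(x)\|$,

$$\|\nabla g(y)-\nabla h(x)\|=\|2d+\nabla\phi(x)\|=\|e\|\le\tfrac{2s}{1-s}\|d\|\le\sigma\|d\|.$$

Thus (1.1) holds. The map $a\mapsto a-K\psi'(a)$ is nondecreasing and fixes $0$, so induction gives $W(x_k)\ge a_k\ge0$. The remaining claims follow from (3.2):

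$$\phi(x)\ge\psi(|v|)+\frac{N(u)^2}{2K}\ge\psi(|v|)+\psi(N(u))\ge2\psi(W(x)/2),$$

$$\sqrt2\,\|\nabla\phi(x)\|\ge\psi'(|v|)+\|Au\|\ge\psi'(|v|)+N(u)/K\ge\psi'(W(x)).\qquad\square$$

Thus no step rule does substantially better than gradient descent on $\psi$ with the constant step $K$.

**Corollary 3.4.** In each case below there are a convex instance of $(\mathcal P)$ in dimension $n_\sigma$, with $\rho=1$, $L=2$ and $\min\phi=\phi(0)=0$, and a solver, such that the bounds hold for every step rule.

(i) Given $\kappa\ge K$, the function $\phi$ is quadratic with Hessian spectrum in $[1/\kappa,1]$. From $x_0=(v_0,0)$,

$$\phi(x_k)\ge\tfrac12(1-K/\kappa)^{2k}\phi(x_0),\qquad\|\nabla\phi(x_k)\|\ge\tfrac1{\sqrt2}(1-K/\kappa)^k\|\nabla\phi(x_0)\|.$$

(ii) Given $\theta\in(\frac12,1)$ and $M>0$, the function $\phi$ is $C^2$ and satisfies (2.1) at $0$. It is analytic if $p=1/(1-\theta)$ is an even integer. From every $x_0\ne0$,

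$$\liminf_{k\to\infty}k^{\frac1{2\theta-1}}\phi(x_k)\ge2^{1-p}\left(\frac{M^2}{4(2\theta-1)K}\right)^{\frac1{2\theta-1}},\qquad\liminf_{k\to\infty}k^{\frac{1-\theta}{2\theta-1}}\|x_k\|>0.$$

*Proof.* For (i), take $\psi(v)=v^2/(2\kappa)$.

For (ii), take $\psi''(v)=b|v|^{p-2}/(1+Kb|v|^{p-2})$ with $\psi(0)=\psi'(0)=0$. Near $0$, $\psi$ is asymptotic to a multiple of $|v|^p$. Choose $b>0$ so that $\psi'(v)/\psi(v)^\theta\to2/M$ as $v\downarrow0$. Near the origin,

$$\phi^{2\theta}\le2\psi^{2\theta}+2\langle u,Au\rangle^{2\theta}\le M^2\|\nabla\phi\|^2.$$

Moreover, $0<a_k\to0$ and $\psi(a_{k+1})=\psi(a_k)-(4K/M^2+o(1))\psi(a_k)^{2\theta}$. Hence $\psi(a_k)^{1-2\theta}\sim4(2\theta-1)Kk/M^2$, and Theorem 3.3 gives both bounds. □

**Remark 3.5.** The directions above come from gradients with relative error $\sigma/3$, so the bounds also apply to inexact gradient descent.

- In (i), the choice $\|x_0\|=1$, $\kappa=2Kk$ gives $\phi(x_k)\ge1/(32Kk)$.
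- In (i), the choice $\phi(x_0)=1$, $\kappa=1/(4\varepsilon^2)\ge K$ gives $\|\nabla\phi(x_k)\|\ge\varepsilon$ for all $k\le1/(8K\varepsilon^2)$.
- In (ii), the choice $\theta=3/4$ gives fourth-order growth.

Together with (i) itself, these exclude the four improvements listed in Section 1. The obstruction concerns what the test (1.1) can guarantee. A particular inner method may do better than the worst admissible solver.

### 3.2. A robust randomized schedule

A *schedule* is a finite, possibly random, list of steps $t_k$. Its *polynomial* is $p(z)=\prod_k(1-t_kz)$. The symbols $s$ and $J$ are redefined in this subsection.

For an integer $Q$, put

$$T_j=Q^j,\quad m=2+\lceil3\sqrt Q\ln(1+Q)\rceil,\quad R_0=1+\lceil\log_2Q\rceil,\quad B=(m+1)(8R_0+11).$$

Then $B^2\ge2Q$ and $B=O(\sqrt Q\log^2Q)$. Fix $Q$ large enough that $B\le Q/2$.

Let $1\le\tau_1\le\dots\le\tau_m=Q$ consist of the reciprocals of the $m-2$ Chebyshev nodes of $[1/Q,1]$, together with two copies of $Q$. Then

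$$\prod_{l=1}^m|1-\tau_ly|\le(1+Qy)^{-2}\qquad(0\le y\le1). \tag{3.4}$$

For $y\le1/Q$, all factors lie in $[0,1]$ and the last two suffice. For $y\ge1/Q$, the classical Chebyshev estimate bounds the product of the first $m-2$ factors by $2e^{-2(m-2)/\sqrt Q}\le(1+Q)^{-4}$.

Set $\mathsf S_0=(1,1)$. For $j\ge1$ we make the following definitions, in which all copies and all random choices are independent.

- The *warm-up* $\mathsf U_j$ is the concatenation of $\mathsf S_0,\mathsf S_1,\dots,\mathsf S_{j-1}$.
- The *cool-down* $\mathsf C_j$ consists of *stretches* numbered $a=0,\dots,\lceil\log_2j\rceil$. Put $i_a=\max\{j-2^a,0\}$, and for $a\ge1$ put $R_a=Q^{i_{a-1}-i_a-1}$. Stretch $a$ consists of $\nu_a$ copies of $\mathsf S_{i_a}$, where $\nu_a$ is uniform on $\{R_a,\dots,2R_a-1\}$.
- The schedule $\mathsf S_j$ is

$$\mathsf C_j,\quad\tau_1T_{j-1},\ \mathsf U_j,\ \mathsf C_j,\quad\dots,\quad\tau_mT_{j-1},\ \mathsf U_j,\ \mathsf C_j.$$

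We call the $m$ steps $\tau_lT_{j-1}$ the *long steps* of $\mathsf S_j$. The random lengths keep the solver from timing its errors to arrive just before a long step.

**Lemma 3.6.** Every realization of $\mathsf S_j$ has at most $2B^j$ steps, all in $[1,T_j]$. On $[0,1]$:

(a) its polynomial satisfies $|p(z)|\le(1+T_jz)^{-2}$;

(b) the polynomial of every initial segment has modulus at most $1$;

(c) the polynomial of every final segment has modulus at most $Q^m$.

*Proof.* We use induction, the case $j=0$ being clear. The range of the steps is immediate. For $a\ge1$ we have $i_{a-1}=j-2^{a-1}$ and $i_{a-1}-i_a\le2^{a-1}$, so

$$R_aB^{i_a}\le Q^{-1}B^j(Q/B^2)^{2^{a-1}}\le2^{-a}B^{j-1}.$$

A cool-down therefore has at most $(4R_0+4)B^{j-1}$ steps, and a warm-up has at most $4B^{j-1}$. The total is at most $2B^j$.

Put $y=T_{j-1}z$. If $y\le1$, every step other than a long step contributes a factor in $[0,1]$. Then (a) follows from (3.4), and (c) follows from $|1-\tau_ly|\le Q$. Because the $\tau_l$ increase, once a factor $|1-\tau_ly|$ exceeds $1$, so do all later ones. Each initial product is thus at most the larger of $1$ and the full product, which proves (b).

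If $y\ge1$, a cool-down contributes at most $(1+y)^{-2R_0}\le(1+Qy)^{-2}$, and a long step contributes at most $1+Qy$. Pair each long step with the preceding cool-down for (a) and (b), and with the following one for (c). The remaining factors are controlled by the induction hypothesis, and in (a) one unpaired cool-down supplies the stated bound. □

We analyze the schedule in the linear model

$$r_{k+1}=r_k-t_kH(r_k+e_k),\qquad\|e_k\|\le s\|r_k\|. \tag{3.5}$$

Here $H$ is symmetric with spectrum in $[0,1]$, and $e_k$ is any function of $t_0,\dots,t_{k-1}$. For a run of a schedule, define its *length* and its *accumulated error* by

$$\ell=\sum_kt_k\|r_k\|,\qquad E=\sum_kt_k\prod_{l>k}(I-t_lH)\,e_k.$$

The final residual is $p(H)r_0-HE$. For a random vector or scalar $X$, write $[X]=(\mathbb E\|X\|^2)^{1/2}$.

We shall use one scalar inequality twice. Suppose that $r^+=p(H)r-HE$ with $|p(z)|\le\beta:=(1+Tz)^{-1}$, and put $F=(H+T^{-1}I)E$. In an eigencoordinate of $H$ with eigenvalue $z$, we have $|r^+|\le\beta|r|+(1-\beta)|F|$. By convexity,

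$$|r^+|^2\le\beta|r|^2+(1-\beta)|F|^2. \tag{3.6}$$

**Proposition 3.7.** There is $c_Q\in(0,1/36]$ such that the following holds whenever $J\ge1$ and $s\sqrt J\le c_Q$. For $0\le j\le J$, every run of $\mathsf S_j$ in (3.5) satisfies

$$[\ell]\le\Lambda T_j\|r_0\|,\qquad[(H+T_j^{-1}I)E]\le\sqrt s\,\|r_0\|,\qquad\text{where }\Lambda=4m. \tag{3.7}$$

*Proof.* Put $\vartheta=s\sqrt J$ and $J_*=2+\log_2J$. The letter $C$ denotes constants depending only on $Q$, and $\vartheta$ is taken small in terms of $Q$ only. Note that

$$\sqrt s\,J_*\le C\sqrt\vartheta,\qquad sJ_*\le C\vartheta.$$

For $j=0$, we have $\ell\le3\|r_0\|$ and $\|E\|\le3s\|r_0\|$, which gives (3.7). Let $j\ge1$ and assume (3.7) at all lower levels. We apply it to each subschedule conditionally on the earlier random choices. By Lemma 3.6(c), any concatenation of subschedules satisfies $\|E\|\le Q^ms\ell$. In particular, a run of $\mathsf S_i$ with $i<j$, started at $r$, satisfies

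$$[E]\le CsT_i\|r\|. \tag{3.8}$$

Introduce the seminorm

$$|x|_*=\sum_{i=0}^{j-1}\|T_iH(I+T_iH)^{-2}x\|.$$

The numbers $T_iz/(1+T_iz)^2$ are at most $1/4$ and have sum at most $4$, so their squares sum to at most $1$. By the Cauchy–Schwarz inequality,

$$|x|_*\le\sqrt j\,\|x\|,\qquad|x|_*\le(\sqrt{j-i}+1)\|(I+T_iH)x\|\quad(0\le i<j). \tag{3.9}$$

For the second estimate, we bound each term of index $l<i$ by $Q^{l-i}\|(I+T_iH)x\|$.

*Step 1: one stretch.* Consider a stretch with parameters $i,R,\nu$, started at $r$, and write $T=T_i$. Extend it to $2R-1$ copies of $\mathsf S_i$. Since errors depend only on past steps, the actual stretch is an initial segment of this extended run, and $\nu$ is independent of the extended run.

Let $r^{(b)}$ be the residual after $b$ copies, and let $D_b$ be its difference from the error-free residual obtained with the same steps. Then $D_0=0$ and $D_b=p_b(H)D_{b-1}-HE_b$. Summing (3.6) over $b$ gives, in every eigencoordinate,

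$$\sum_b|D_b|^2\le\sum_b|(H+T^{-1}I)E_b|^2. \tag{3.10}$$

If the eigenvalue is zero, the left side vanishes.

Put $\mathcal R^2=\frac1{2R}\sum_{b=0}^{2R-1}[r^{(b)}]^2$. Error-free residuals have norm at most $\|r\|$, so (3.7) and (3.10) imply $\mathcal R\le\|r\|+\sqrt s\,\mathcal R$. Hence $\mathcal R\le\frac65\|r\|$. Averaging over $\nu$ gives $[D_\nu]^2\le2s\mathcal R^2$. We may also divide (3.10) by $(1+Tz)^2$ and use (3.8). Altogether,

$$[r^{(\nu)}]\le(1+2\sqrt s)\|r\|,\qquad[\ell]\le3\Lambda RT\|r\|,\qquad[(I+TH)^{-1}D_\nu]\le Cs\|r\|. \tag{3.11}$$

*Step 2: one cool-down.* Start $\mathsf C_j$ at $r$. It has at most $J_*$ stretches, so the residual at the start of each has $[\,\cdot\,]$-norm at most $(1+2\sqrt s)^{J_*}\|r\|\le\frac43\|r\|$. Since $\sum_aR_aT_{i_a}\le(R_0+1)T_{j-1}$,

$$[\ell]\le4\Lambda(R_0+1)T_{j-1}\|r\|. \tag{3.12}$$

Write $-HE=\sum_aZ_a$, where $Z_a$ is the deviation $D_\nu$ of stretch $a$ multiplied by the polynomial of all later stretches. That polynomial has modulus at most $Q^2(1+T_{i_a}z)^{-2}$. For the last stretch this holds because $T_{i_a}=1$. For the others, the next stretch alone gives

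$$(1+T_{i_{a+1}}z)^{-2R_{a+1}}\le(1+T_{i_a}z/Q)^{-2}.$$

Thus (3.11) yields $[(I+T_{i_a}H)Z_a]\le Cs\|r\|$. Using (3.9) and $j-i_a\le2^a<2j$, we obtain

$$[HE]\le CsJ_*\|r\|,\qquad[\,|HE|_*]\le Cs\sum_a2^{a/2}\|r\|\le C\vartheta\|r\|. \tag{3.13}$$

*Step 3: the whole schedule.* Normalize $\|r_0\|=1$. At any time, write $r=\bar r-HX$. Here $\bar r$ is the error-free residual and $X$ is the error accumulated since the start of $\mathsf S_j$. Lemma 3.6(b) gives $\|\bar r\|\le1$.

We claim that at the start of every cool-down,

$$[X]\le CsJ_*T_j,\qquad[r]\le2. \tag{3.14}$$

The constant may increase from one cool-down to the next. This happens only $m$ times, so it still depends only on $Q$. The claim is trivial for the first cool-down.

Assume (3.14). After the cool-down, the accumulated error is $X'=p(H)X+E$, where $|p(z)|\le(1+T_{j-1}z)^{-2}$. In particular, $\|(I+T_{j-1}H)Hp(H)X\|\le\|X\|/T_{j-1}$. Combining this with $\|E\|\le Q^ms\ell$, (3.9), (3.12) and (3.13) gives

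$$[(H+T_j^{-1}I)X']\le CsJ_*,\qquad[\,|HX'|_*]\le C\vartheta. \tag{3.15}$$

The residual at this time therefore has $[\,\cdot\,]$-norm at most $2$.

The next long step $t\le T_j$ produces the accumulated error $X_0=X'+t(e-HX')$. By (3.9) and (3.15),

$$[X_0]\le CsJ_*T_j,\qquad[\,|X_0|_*]\le C\vartheta T_j.$$

In the following warm-up, let $X_i$ and $r_{(i)}$ be the accumulated error and the residual before $\mathsf S_i$, with $i=j$ denoting the end. Then $X_{i+1}=p_i(H)X_i+E_i$. Put $\Sigma=\sum_{i=0}^jT_i[HX_i]$, so that

$$\sum_{i<j}T_i[r_{(i)}]\le2T_{j-1}+\Sigma.$$

Expand $X_i$ in terms of $X_0,E_0,\dots,E_{i-1}$. For $i\ge1$, every term except $E_{i-1}$ contains the factor $p_{i-1}(H)$, and

$$T_iz|p_{i-1}(z)|\le Q\,T_{i-1}z(1+T_{i-1}z)^{-2}.$$

Also $\|HX_0\|\le4|X_0|_*$. Hence, by (3.7), (3.8) and (3.9),

$$\Sigma\le(Q+4)[\,|X_0|_*]+Q\sum_{i<j}\big(T_i[HE_i]+[\,|E_i|_*]\big)\le C\sqrt\vartheta\,(T_j+\Sigma).$$

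For small $\vartheta$, it follows that $\Sigma\le T_{j-1}$. The length of the warm-up therefore satisfies $[\ell]\le3\Lambda T_{j-1}$. Moreover, $[r_{(j)}]\le2$ and $[X_j]\le[X_0]+\sum_i[E_i]\le CsJ_*T_j$. This proves (3.14) for the next cool-down.

After the last cool-down, (3.15) gives the second estimate in (3.7), because $CsJ_*\le\sqrt s$. Adding the lengths of the long steps, warm-ups and cool-downs gives

$$[\ell]\le2mT_j+3m\Lambda T_{j-1}+8(m+1)(R_0+1)\Lambda T_{j-1}\le\tfrac\Lambda2T_j+\Lambda BT_{j-1}\le\Lambda T_j.\qquad\square$$

### 3.3. Analysis of convergence

We now apply the schedule to $(\mathcal P)$. Its steps are at least $1$, so all boosts $\lambda_k$ are nonnegative.

**Theorem 3.8.** For every $\delta\in(0,\frac12)$ there are $Q$ and $c>0$ with the following property. Let $J\ge1$, $\sigma\sqrt J\le c$ and $T=Q^J$. Run Algorithm 1 with successive independent copies of $\mathsf S_J$. The iterate $\hat x_b$ after $b$ copies is reached within $2bT^{1/2+\delta}$ iterations.

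Suppose that $x^*$ is a strict local minimizer of $\phi$, that $g,h$ are $C^2$ near $x^*$, and that (2.1) holds with $\theta\in[\frac12,1)$. For every solver and every $x_0$ near $x^*$, there is an event $\Omega$ such that $\Delta_b=\mathbb E\big((\phi(\hat x_b)-\phi(x^*))\mathbf 1_\Omega\big)$ satisfies:

(i) if $\theta=\frac12$, then $\Delta_b=O\Big(\big(1-\frac{T}{4LM^2+2T}\big)^b\Big)$;

(ii) if $\theta>\frac12$, then $\Delta_b\le\Big(\frac{16LM^2}{(2\theta-1)Tb}\Big)^{1/(2\theta-1)}$.

The probability of $\Omega$ tends to $1$ as $x_0\to x^*$, uniformly over solvers. If $g,h$ are quadratic, (i) holds for every $x_0$ with $\Omega$ the whole sample space.

*Proof.* Choose $Q$ with $B\le\min\{Q/2,Q^{1/2+\delta}\}$, and put $c=c_Q/3$ and $s=3\sigma$. Lemma 3.6 gives the iteration count. Define

$$G=\nabla^2g(x^*),\qquad H=G^{-1/2}\nabla^2\phi(x^*)G^{-1/2},$$

$$\Psi(x)=\phi(x)-\phi(x^*)+\tfrac T2\|G^{-1/2}\nabla\phi(x)\|^2.$$

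Then $\rho I\preceq G\preceq LI$ and $0\preceq H\preceq I$.

Consider one copy of $\mathsf S_J$, started at $x_0$. Put

$$r_k=G^{-1/2}\big(\nabla\phi(x_0)+\nabla^2\phi(x^*)(x_k-x_0)\big),$$

and define $e_k$ by $G^{1/2}d_k=-(r_k+e_k)$. The recursion in (3.5) then holds.

The number and size of the steps are bounded. Lemma 2.3 therefore shows that $x_k-x_0$ and $d_k$ are $O(\|r_0\|)$. As $x_0\to x^*$, uniformly over solvers and realizations,

$$G^{-1/2}\nabla\phi(x_k)=r_k+o(\|r_0\|),\qquad G^{-1/2}\big(\nabla g(y_k)-\nabla h(x_k)\big)=-e_k+o(\|r_0\|).$$

By (1.1), $\|e_k\|\le\sigma\|r_k+e_k\|+o(\|r_0\|)$. Hence, for $x_0$ near $x^*$,

$$\|e_k\|\le s\big(\|r_k\|^2+\|r_0\|^2\big)^{1/2}.$$

Append to the model a coordinate with eigenvalue $0$, residual $\|r_0\|$ and error $0$. Proposition 3.7 then applies, and $F=(H+T^{-1}I)E$ satisfies $[F]^2\le2s\|r_0\|^2$.

Let $w=G^{1/2}(\hat x_1-x_0)$ and $r^+=r_0+Hw$. By Taylor's formula, up to $o(\|r_0\|^2)$ the quantity $2(\Psi(\hat x_1)-\Psi(x_0))$ equals

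$$2\langle r_0,w\rangle+\langle w,Hw\rangle+T(\|r^+\|^2-\|r_0\|^2).$$

Each eigencoordinate contributes at most $T(|F|^2-|r_0|^2)$ to this expression. For an eigenvalue $z>0$, the contribution is $(T+1/z)(|r^+|^2-|r_0|^2)$, and (3.6) applies. For $z=0$, it is $-2|r_0|^2\sum_kt_k-2r_0E$, and $\sum_kt_k=-p'(0)\ge T$ by Lemma 3.6(a). Consequently,

$$\mathbb E\Psi(\hat x_1)\le\Psi(x_0)-\tfrac T4\|G^{-1/2}\nabla\phi(x_0)\|^2 \tag{3.16}$$

for all $x_0$ near $x^*$.

Choose small radii $\varepsilon'<\varepsilon$ such that (3.16) holds on $\mathbb B(x^*,\varepsilon)$, such that $\phi>\phi(x^*)$ there except at $x^*$, and such that every copy started in $\mathbb B(x^*,\varepsilon')$ ends in $\mathbb B(x^*,\varepsilon)$. Let $\Omega$ be the event that all $\hat x_b$ lie in the smaller ball.

Stopped at the first exit from that ball, $\Psi(\hat x_b)$ is a nonnegative supermartingale. The function $\Psi$ has a positive minimum on the closed shell between the two spheres. Hence the complement of $\Omega$ has probability $O(\Psi(x_0))$.

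Let $\Psi_b$ be the expectation of $\Psi(\hat x_b)$ times the indicator that no exit has occurred by time $b$. Then $\Delta_b\le\Psi_b$. Write $\gamma=\|G^{-1/2}\nabla\phi\|^2\ge\|\nabla\phi\|^2/L$.

If $\theta=\frac12$, then $\Psi\le(LM^2+T/2)\gamma$, and (3.16) gives (i). If $\theta>\frac12$, then $\Psi\le2(LM^2\gamma)^{1/(2\theta)}$ for small enough radii. By (3.16) and Jensen's inequality,

$$\Psi_{b+1}\le\Psi_b-\frac T{16LM^2}\Psi_b^{2\theta}.$$

Thus $\Psi_b^{1-2\theta}$ increases by at least $(2\theta-1)T/(16LM^2)$ with each copy, which proves (ii).

For quadratic $g,h$, all remainders vanish and all the estimates are global. □

Take $J=\lfloor c^2/\sigma^2\rfloor$. For small $\sigma$, the theorem divides the counts (2.2) by a factor of order $T^{1/2-\delta}=\exp(\Omega(\sigma^{-2}))$, provided $LM^2\ge T$ when $\theta=\frac12$. By Corollary 3.4, no rule can guarantee a factor above $\exp(O(\sigma^{-2}\log(1/\sigma)))$, up to constants depending on $\theta$.

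To state the resulting threshold, consider quadratic $g,h$ in any dimension, with $\rho=1$, $L=2$ and $\nabla^2\phi\succeq I/\kappa$. Let $\mathcal N(\kappa,\sigma)$ be the infimum of the numbers $\mathcal N>0$ for which some step rule guarantees

$$\mathbb E\min_{i\le k}\big(\phi(x_i)-\min\phi\big)=O(e^{-k/\mathcal N})$$

for every such problem, every starting point and every solver.

**Corollary 3.9.** For $\kappa\ge2K$, we have $\mathcal N(\kappa,\sigma)\ge\kappa/(4K)$. For every $\delta\in(0,\frac12)$, there are $C_\delta,c_\delta>0$ such that, for all $\kappa\ge1$,

$$\mathcal N(\kappa,\sigma)\le C_\delta\big(\kappa^{1/2+\delta}+\kappa e^{-c_\delta/\sigma^2}\big).$$

In particular, as $\kappa\to\infty$:

- if $\sigma\sqrt{\log\kappa}\to0$, then $\mathcal N(\kappa,\sigma)\le\kappa^{1/2+o(1)}$;
- if $\sigma\sqrt{\log\kappa/\log\log\kappa}\to\infty$, then $\mathcal N(\kappa,\sigma)=\kappa^{1-o(1)}$.

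*Proof.* The lower bound follows from Corollary 3.4(i).

For the upper bound, (2.1) holds with $\theta=\frac12$ and $LM^2=\kappa$. Take the largest $J\ge0$ with $Q^J\le\kappa$ and $\sigma\sqrt J\le c$. Then $T\ge\min\{\kappa,Q^{c^2/\sigma^2}\}/Q$. We have $\mathcal N(\kappa,\sigma)=O(\kappa T^{\delta-1/2})$, by Theorem 3.8(i) if $J\ge1$, and by Lemma 2.3 with $\lambda_k=0$ if $J=0$.

The last two statements follow from these bounds and $\log K=O(\sigma^{-2}\log(1/\sigma))$. □

### 3.4. The threshold in a fixed dimension

The examples of Corollary 3.4(ii) have a Hessian of corank one at the minimizer. We show that their dimension is optimal in order among analytic examples of this kind. The main tool is a bound on the length of inexact gradient trajectories.

**Lemma 3.10.** There is an absolute constant $C$ with the following property. Let $0<s\le1/C$, and let $0\prec H\preceq I$ have size at most $n$. If $w_{k+1}=w_k-(Hw_k+e_k)$ and $\|e_k\|\le s\|Hw_k\|$, then

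$$\sum_k\|Hw_k\|\le Cs^{-1}e^{Cs^2n}\|w_0\|.$$

*Proof.* Whenever $\|e_k\|\le\frac12\|Hw_k\|$,

$$\langle w_{k+1},Hw_{k+1}\rangle\le\langle w_k,Hw_k\rangle-\|Hw_k\|^2+\|e_k\|^2\le\langle w_k,Hw_k\rangle-\tfrac34\|Hw_k\|^2. \tag{3.17}$$

In particular, the iterates decay geometrically and the sums below are finite.

Divide the steps into consecutive groups of sizes $2^i$, $i\ge0$. Put $a_i=2^{i/2}\|H^{1/2}w_{2^i-1}\|$, and let $E_i$ be the error accumulated in group $i$. By (3.17), the sum of $\|Hw_k\|^2$ over this group is at most $\frac432^{-i}a_i^2$. The sum of $\|Hw_k\|$ over it is therefore at most $2a_i$, and $\|E_i\|\le2sa_i$.

Since $z\sum_{l\ge0}(1-z)^{2l}\le1$ on $(0,1]$, the Cauchy–Schwarz inequality also bounds $\|H^{1/2}E_i\|^2$ by the sum of $\|e_k\|^2$ over the group. Hence $2^{(i+1)/2}\|H^{1/2}E_i\|\le2sa_i$.

Let $\chi_i=(2^iH)^{1/2}e^{-2^{i-1}H}$ and $a_{-1}=0$. Expanding the recursion gives

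$$a_i\le2\|\chi_iw_0\|+\sum_{l\le i-2}\|\chi_iE_l\|+2sa_{i-1}. \tag{3.18}$$

For an absolute constant $C_0$, we have $\sum_i\chi_i\preceq C_0I$. Also $\|\chi_i\|\le1$, and taking traces gives $\sum_i\|\chi_i\|\le C_0n$. For any set $\mathcal I$ of indices,

$$\sum_{i\in\mathcal I}\|\chi_ix\|\le\sum_{i\in\mathcal I}\|\chi_i\|^{1/2}\|\chi_i^{1/2}x\|\le\Big(C_0\sum_{i\in\mathcal I}\|\chi_i\|\Big)^{1/2}\|x\|.$$

Partition the indices greedily into consecutive intervals on which the last factor in front of $\|x\|$ is at most $1/(8s)$. For small $s$, there are $1+O(s^2n)$ intervals. Let $\Sigma_\nu$ be the sum of the $a_i$ over the first $\nu$ intervals. Then (3.18) yields

$$\Sigma_\nu-\Sigma_{\nu-1}\le\frac{\|w_0\|}{4s}+\left(\tfrac14+2s\right)\Sigma_\nu.$$

Thus $\Sigma_\nu\le2\Sigma_{\nu-1}+\|w_0\|/(2s)$, and the lemma follows by iteration. □

**Theorem 3.11.** There are absolute constants $c,C>0$ such that the following statements hold for $n\ge2$.

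(i) Let $\sigma\le c\sqrt{\log n/n}$. Suppose that $g$ is $C^2$ and $\phi$ is analytic near a strict local minimizer $x^*$, and that $\nabla^2\phi(x^*)$ has rank $n-1$. Then there are a problem-dependent step rule with $\lambda_k\ge0$ and a constant $c'>0$ such that

$$\|x_k-x^*\|=O(e^{-c'\sqrt k})$$

for every solver and every $x_0$ near $x^*$.

(ii) Let $C\sqrt{\log n/n}\le\sigma\le\frac12$. Then there are a convex problem satisfying these assumptions on $g$ and $\phi$, and a solver, such that $\liminf_k\sqrt k\,\|x_k-x^*\|>0$ for every step rule and almost every $x_0$.

*Proof.* In (ii), a large enough $C$ gives $n\ge n_\sigma$. Use Corollary 3.4(ii) with $\theta=3/4$, and add $\frac12\|\cdot\|^2$ in the remaining variables, where the solver makes no error.

For (i), put $s=3\sigma$. Taking $c$ small makes $se^{C_1s^2n}$ as small as we wish for any prescribed absolute constant $C_1$, uniformly in $n$. Below, $O(\cdot)$ may depend on the problem and on $\sigma$.

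Use the variables $G^{1/2}(x-x^*)$, where $G=\nabla^2g(x^*)$, and rotate them. We may then write $x=(v,u)$ and $\nabla^2\phi(0)=\operatorname{diag}(0,H)$, with $0\prec H\preceq I$. Near $0$, condition (1.1) gives $\|d+\nabla\phi\|\le(\sigma+o(1))\|d\|$, and hence $\|d+\nabla\phi\|\le2\sigma\|\nabla\phi\|$.

The equation $\nabla_u\phi(v,\Gamma(v))=0$ defines an analytic map with $\Gamma(0)=\Gamma'(0)=0$. The function $\psi(v)=\phi(v,\Gamma(v))-\phi(0)$ is asymptotic to a positive multiple of $v^p$, for some even $p\ge4$. Put $w=u-\Gamma(v)$ and $r=(\psi'(v),Hw)$. Then $\nabla\phi=r+o(\|w\|)$, and the map $(v,u)\mapsto(v,w)$ has derivative $I$ at $0$. Every step with both endpoints near $0$ therefore has the form

$$(v^+,w^+)=(v,w)-t(r+e),\qquad\|e\|\le s\|r\|.$$

The rule takes the long step $t=v/(2\psi'(v))$ if $v\ne0$ and $\|Hw\|\le4s|\psi'(v)|$. Otherwise it takes the unit step $t=1$.

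Near $0$, a long step has $t\ge1$. Since $\|w\|=o(|v|)$ at its start, it gives

$$|v^+|\le(\tfrac12+s)|v|,\qquad\|w^+\|\le4s|v|.$$

At a unit step, $\|e\|\le\frac12\|Hw\|$, so (3.17) shows that $w$ decays geometrically along any run of unit steps. Such a step also satisfies $|v^+|\le|v|+s\|Hw\|$.

Consider the run of unit steps that follows a long step from a point with first coordinate $\bar v$. As long as $\|Hw\|>|\psi'(v)|$, Lemma 3.10 applies with $2s$ in place of $s$. From the first time that $\|Hw\|\le|\psi'(v)|$, the remaining sum of $\|Hw\|$ is $O(|\psi'(v)|)=o(|v|)$. Throughout the run, therefore, $\|w\|=O(|\bar v|)$ and

$$|v|\le(1+o(1))\big(\tfrac12+s+C_1se^{C_1s^2n}\big)|\bar v|\le\tfrac34|\bar v|,$$

where $C_1$ is absolute. An initial run of unit steps stays within $O(\|x_0\|)$ of the origin. By induction, all iterates remain in the neighborhood where these estimates are valid, and after $b$ long steps they are $O((3/4)^b\|x_0\|)$. The rule has no memory, so the same bound applies with any iterate as the starting point.

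Before the last of $l$ consecutive unit steps, $\|w\|$ is exponentially small in $l$. So is $|v|$, because $|\psi'(v)|\le\|Hw\|/(4s)$ there. Finally, the first $k$ steps contain either $\sqrt k/2$ long steps or $\sqrt k/3$ consecutive unit steps. Both cases give the stated rate. □

The rule in (i) follows the pattern of Davis et al. (2024), with short steps toward a ravine and a long step along it. It uses $x^*$ and local coordinates, so we do not propose it as an implementation. Its role is to show that the dimension in the lower bound cannot be reduced.

### 3.5. The cost of a smaller tolerance

Gradient descent with step $1/L$ on the subproblem, started at $z_0=x_k$, satisfies $\|z_j-z^*\|\le\epsilon_j\|z_0-z^*\|$. Here $z^*$ is the exact solution and $\epsilon_j=(1-\rho/L)^{j/2}$ (Bui et al., 2026, Proposition 3.7). As in their Corollary 3.8,

$$\|\nabla g(z_j)-\nabla h(x_k)\|\le\frac{L\epsilon_j}{1-\epsilon_j}\|z_j-x_k\|.$$

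Hence (1.1) holds once $j\ge\frac{2L}\rho\ln\big(1+\frac L{\sigma\rho}\big)$. Reducing $\sigma$ from $1/2$ to a constant multiple of $(\log\kappa)^{-1/2}$ adds only $O(\frac L\rho\log\log\kappa)$ inner steps per iteration to this bound.

## 4. Conclusion

A fixed relative tolerance preserves the convergence of boosted DCA, but in the worst case it limits the gain from boosting to a constant. We have established that:

- for small $\sigma$, the best gain in the local Łojasiewicz estimates for $C^2$ problems lies between $\exp(\Omega(\sigma^{-2}))$ and $\exp(O(\sigma^{-2}\log(1/\sigma)))$;
- on quadratics, tolerances $o((\log\kappa)^{-1/2})$ retain the order $\kappa^{1/2+o(1)}$, at small additional inner cost;
- at analytic strict minimizers of corank one in $\mathbb R^n$, the critical tolerance has order $\sqrt{\log n/n}$.

The factor $\log(1/\sigma)$ between the two dimension-free exponents remains open. Apart from the quadratic case, our positive results are local. The lower bounds apply to steps along the current direction and do not cover methods that combine several past directions.
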